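\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\def\eps{\varepsilon}
\def\E{{\mathbb E}}
\def\N{{\mathcal N}}
\def\cP{{\mathcal P}}
\def\sM{{\mathsf{sENSR}}}
\def\var{{\mathsf{var}}}
\def\cov{{\mathsf{cov}}}
\def\mmse{{\mathsf{mmse}}}
\def\dd{\,\mathrm{d}}
\def\bm{{\mathbf m}}

\begin{document}
\mainmatter
\title{Sharp Asymptotics of Almost Perfect Privacy\\ for Additive Gaussian Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sharp Asymptotics of Almost Perfect Privacy}
\institute{}
\maketitle

\begin{abstract}
Let $g_\eps(X,Y)$ be the largest information about $Y$ that an additive Gaussian channel can display while leaking at most $\eps$ about a private variable $X$. Asoodeh, Alajaji and Linder gave a second-order approximation of $g_\eps(X,Y)$, which applies when $\E[Y|X]$ is non-constant and $Y$ has all moments. We expand $g_\eps(X,Y)$ to every order in powers of $\eps^{1/k}$, where $k$ is the index of the first conditional moment of $Y$ that depends on $X$, and we show that our moment assumption is necessary if $X$ is to be arbitrary. When $Y=X+M$ with independent summands, one of them Gaussian, the $n$th-order approximation holds if and only if $\Pr(|Y|>t)=o(t^{-2n}\log^{n-1}t)$. For regularly varying tails we find the term that takes its place. We then prove a dichotomy for the estimation-theoretic tradeoff. If some Gaussian smoothing of $Y$ satisfies a Poincar\'e inequality, the largest fraction of the variance of $Y$ that can be privately explained has a complete expansion and is asymptotic to $2g_{\eps/2}(X,Y)$. Otherwise no amount of noise brings the maximal correlation of the channel below one.
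\end{abstract}

\section{Introduction}

A user who hands data to an online service usually gives away more than she intends, because what she is willing to share is correlated with what she wants to hide. A common remedy is to add Gaussian noise before the release. A strict privacy requirement calls for strong noise, and the designer then needs to know how fast the value of the released data grows as the requirement is relaxed. This paper is about that rate of growth.

Let $X$ be the private data and let the real random variable $Y$ be the non-private data. The filter with signal-to-noise ratio (SNR) $\gamma\ge0$ displays $Z_\gamma:=\sqrt\gamma\,Y+N$, where $N\sim\N(0,1)$ is independent of $(X,Y)$. Two privacy-utility tradeoffs for this filter were introduced in \cite{ADAL16} and \cite{AALm}. They are the \emph{rate-privacy function} and the \emph{strong estimation noise-to-signal ratio},
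\begin{align*}
g_\eps(X,Y)&:=\sup\{I(Y;Z_\gamma):\ I(X;Z_\gamma)\le\eps\},\\
\sM_\eps(X,Y)&:=\inf\{\mmse(Y|Z_\gamma)/\var(Y):\ \rho_m^2(X,Z_\gamma)\le\eps\}.
\end{align*}
Here $\mmse(Y|Z):=\E[\var(Y|Z)]$, and the squared maximal correlation $\rho_m^2(X,Z)$ is the supremum of $\var(\E[f(X)|Z])$ over all $f$ with $\var(f(X))=1$.

Put $\eta^2:=\var(\E[Y|X])/\var(Y)$. The main result of Asoodeh, Alajaji and Linder \cite[Corollary 2]{AAL} is the approximation, in nats,
\begin{equation}\label{old}
g_\eps(X,Y)=\frac{\eps}{\eta^2}+\frac1{\eta^4}\left(\frac{\var^2(Y)-\E[\var^2(Y|X)]}{\var^2(Y)\,\eta^2}-1\right)\eps^2+o(\eps^2).
\end{equation}
It is stated for absolutely continuous pairs, but the formula needs $\eta>0$ and its proof uses finiteness of all moments of $Y$. For Gaussian $X$ and an additive noise channel from $X$ to $Y$, the same authors bound $\sM_\eps$ from below in terms of $g_\eps$ \cite[Theorem 4]{AAL}. Unless $Y$ is Gaussian, that bound stays away from $\sM_0=1$ as $\eps\to0$. Asoodeh et al.\ \cite{ADAL19} later gave two-sided bounds on $\sM_\eps$ for Gaussian $Y$, and a lower bound for general pairs and small $\eps$.

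Both tradeoffs depend on the low-SNR behavior of the Gaussian channel. Sufficient conditions for a second-order expansion of mutual information were found by Prelov and Verd\'u \cite{PV}, and its higher derivatives are studied in \cite{GWSV,Led,Ngu}. Chen and Niles-Weed \cite[Theorem 2.5]{CNW} showed that the first mismatched moment gives the leading term of the divergence between two heavily smoothed sub-Gaussian laws. As for maximal correlation, Klartag and Ordentlich \cite[Theorem 1.1]{KO} proved
\begin{equation}\label{KO}
1-\frac{\mmse(Y|Z_\gamma)}{\var(Y)}\le\rho_m^2(Y,Z_\gamma)\le\frac{\gamma C_P}{1+\gamma C_P},
\end{equation}
where $C_P$ is the Poincar\'e constant of $Y$. At low SNR the two bounds differ by the factor $C_P/\var(Y)$, which exceeds one for non-Gaussian $Y$. It is also known that finite variance does not rule out $\rho_m(Y,Z_\gamma)=1$; see \cite{PW} and \cite[Sect.~1.4]{KO}.

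\subsection{Contributions}

We expand $g_\eps(X,Y)$ to every order, without assuming $\eta>0$ or the existence of densities (Theorem~\ref{main}). The expansion is in powers of $\eps^{1/k}$, where $\E[Y^k|X]$ is the first non-constant conditional moment, and $n-k+1$ terms require only $\E[Y^{2n}]<\infty$. Formula \eqref{old} is the case $k=1$, $n=2$. For a fixed law of $Y$, this moment condition is necessary for the expansion to hold for every $X$ (Theorem~\ref{converse}). In the two additive models of \cite{AAL} we determine, at each order, exactly which pairs obey the expansion, and for regularly varying tails we compute the correction with its constant (Theorem~\ref{additive}). In particular, \eqref{old} can fail although both of its coefficients are finite (Example~\ref{heavy}).

For $\sM_\eps(X,Y)$ we obtain exact asymptotics in place of bounds (Theorem~\ref{ensr}). The result covers log-concave or sub-Gaussian $Y$ with arbitrary $X$, as well as the setting of \cite[Theorem 4]{AAL}, and it closes the low-SNR gap in \eqref{KO}. It also characterizes the laws of $Y$ for which the two tradeoffs are asymptotically equivalent for all $X$ (Corollary~\ref{dichotomy}).

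\subsection{Preliminaries}

Logarithms are natural, $X$ takes values in a standard Borel space, and $N'$ is a standard Gaussian variable independent of everything else. We assume $0<\var(Y)<\infty$. Both tradeoffs are invariant under affine changes of $Y$, so we take $\E[Y]=0$ and $\var(Y)=1$ unless stated otherwise. Write $J_Y(\gamma):=I(Y;Z_\gamma)$. The I-MMSE formula \cite{GSV} and the chain rule give
\begin{equation}\label{chain}
J_Y'(\gamma)=\tfrac12\mmse(Y|Z_\gamma),\qquad I(X;Z_\gamma)=J_Y(\gamma)-I(Y;Z_\gamma|X).
\end{equation}
The function $J_Y$ is smooth on $(0,\infty)$ \cite[Proposition 7]{GWSV}. By data processing, $I(X;Z_\gamma)$ and $\rho_m(X,Z_\gamma)$ are non-decreasing in $\gamma$ and the MMSE is non-increasing.

We say that $F$ has an \emph{$n$-expansion} if $F(x)$ is a polynomial plus $o(x^n)$ as $x\downarrow0$. This property is preserved by sums, by products, and by composition when the inner function tends to zero. If $F$ is non-decreasing and its $n$-expansion starts with $cx$, $c>0$, then $y\mapsto\sup\{x:F(x)\le y\}$ has the formally inverted $n$-expansion. Continuity of $F$ is not needed here, since its one-sided limits have the same expansion.

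Let $\phi$ be the standard Gaussian density. The Hermite polynomials, defined by $e^{tz-t^2/2}=\sum_j t^jH_j(z)/j!$, satisfy
\begin{equation}\label{hermite}
(H_j\phi)'=-H_{j+1}\phi,\qquad \int H_iH_j\phi=j!\,1_{\{i=j\}},\qquad\int H_j^2H_2\phi=2j\cdot j!.
\end{equation}
Richter's theorem \cite{Ric} states that, given a probability measure and finitely many integrable functions, some finitely supported probability measure gives these functions the same integrals.

A positive function $F$ is \emph{regularly varying} with index $-\alpha$ if $F(ct)/F(t)\to c^{-\alpha}$ as $t\to\infty$ for all $c>0$; regular variation at zero is defined similarly. We use the following facts \cite[Chap.~1]{BGT}. The convergence is locally uniform in $c$, and $F(t)=t^{-\alpha+o(1)}$. If $\alpha>2$, then $\int_t^\infty xF(x)\dd x\sim t^2F(t)/(\alpha-2)$ (Karamata's theorem). If $u$ is monotone and $\int_0^\gamma u$ is regularly varying at zero with index $\beta>0$, then $\gamma u(\gamma)\sim\beta\int_0^\gamma u$ (the monotone density theorem).

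Finally, let $m_i:=\E[Y^i]$ and $\bm:=(m_1,m_2,\dots)$, and give the variable $m_i$ the \emph{weight} $i$. The polynomial structure in the next lemma is known \cite{GWSV,Led,Ngu}. We prove it in Appendix~\ref{appA} because the moment assumption matters here.

\begin{lemma}\label{poly}
There are universal polynomials $P_j$ in $m_1,\dots,m_{\max(j,2)}$, homogeneous of weight $2j$, and constants $C_j$ with the following property. If $Y$ has any mean and variance and $\E[Y^{2n}]<\infty$, then $J_Y\in C^n[0,\infty)$ and
\[
J_Y^{(j)}(0)=P_j(\bm),\qquad\sup_\gamma|J_Y^{(j)}(\gamma)|\le C_j\E[Y^{2j}],\qquad1\le j\le n.
\]
In particular, $P_1=\frac12(m_2-m_1^2)$ and $P_2=-\frac12(m_2-m_1^2)^2$.
\end{lemma}

\section{Rate-Privacy Function Near Perfect Privacy}

Strong Gaussian noise hides the high moments of $Y$ better than the low ones. The leakage is therefore governed by the lowest moment that carries information about $X$.

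\begin{definition}
Let $d_j:=\E[Y^j|X]-\E[Y^j]$ and $V_j:=\E[d_j^2]$ whenever $\E|Y|^j<\infty$. The \emph{order} of $(X,Y)$ is the least $k$ with $V_k>0$.
\end{definition}

Since $V_1=\eta^2$, formula \eqref{old} concerns pairs of order one.

\begin{theorem}\label{main}
Let $(X,Y)$ have order $k$, let $n\ge k$, and assume $\E[Y^{2n}]<\infty$. Put $\lambda:=(2\,k!\,\eps/V_k)^{1/k}$. There are constants $c_j$ such that, as $\eps\downarrow0$,
\begin{equation}\label{expansion}
g_\eps(X,Y)=\frac\lambda2+\sum_{j=2}^{n-k+1}c_j\lambda^j+o(\lambda^{n-k+1}).
\end{equation}
They are obtained by formally eliminating $\gamma$ between $g=\sum_jP_j(\bm)\gamma^j/j!$ and $\eps=\sum_jb_j\gamma^j$, where
\[
b_j:=\frac{P_j(\bm)-\E[P_j(\bm(X))]}{j!},\qquad\bm(X):=(\E[Y^i|X])_i .
\]
If $n>k$, then
\[
c_2=\begin{cases}\dfrac{1-\E[\var^2(Y|X)]}{4V_1}-\dfrac14,&k=1,\\[3mm]
\dfrac14-\dfrac{V_{k+1}}{2k(k+1)V_k}+1_{\{k=2\}}\dfrac{\E[d_2^3]}{6V_2},\quad&k\ge2.\end{cases}
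\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{poly} to $P_Y$ and to the laws $P_{Y|X=x}$. The bounds $C_j\E[Y^{2j}|X]$ are integrable, so \eqref{chain} and dominated convergence show that $\gamma\mapsto I(X;Z_\gamma)$ is in $C^n[0,\infty)$, with Taylor coefficients $b_1,\dots,b_n$ at zero. The formulas for $P_1$ and $P_2$ give $b_1=V_1/2$ and, if $n\ge2$, $b_2=-(1-\E[\var^2(Y|X)])/4$. For $k\ge2$ we claim that $b_j=0$ for $j<k$ and
\begin{equation}\label{bk}
b_k=\frac{V_k}{2\,k!},\qquad b_{k+1}=\frac1{2\,k!}\Big(\frac{V_{k+1}}{k+1}-kV_k\Big)-1_{\{k=2\}}\frac{\E[d_2^3]}6,
\end{equation}
the second identity when $n>k$.

Every quantity in the claim is determined by the expectations of the monomials of weight at most $2n$ in $\bm(X)$. These monomials are integrable, because one of weight $w$ is bounded by $\E[|Y|^w|X]$. Apply Richter's theorem to $P_X$ with these monomials, and then to each of the finitely many remaining conditional laws with the functions $y,\dots,y^{2n}$. This reduces the claim to the case of bounded $Y$.

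For bounded $Y$ we use the Hermite expansion, as in \cite{CNW}. With $t=\sqrt\gamma$, the densities of $Z_\gamma$ and of $Z_\gamma$ given $X$ are $r\phi$ and $r_X\phi$, where
\[
r=\E[e^{tzY-t^2Y^2/2}]=1+\frac{t^2}2H_2+\cdots,\qquad r_X-r=\sum_{j\ge k}\frac{t^jd_j}{j!}H_j .
\]
Let $\Phi(u):=(1+u)\log(1+u)-u=u^2/2-u^3/6+\cdots$. Then
\[
I(X;Z_\gamma)=\E\int r\,\Phi\Big(\frac{r_X-r}r\Big)\phi .
\]
For $|t|\le1$, the functions $r$, $r_X$, their reciprocals and each of their $t$-derivatives are $O(e^{C|z|})$, uniformly in $X$. We may therefore integrate the Taylor expansion in $t$ term by term. By \eqref{hermite},
\[
\E\int\frac{(r_X-r)^2}{2r}\phi=\frac{V_k}{2\,k!}t^{2k}+\frac1{2\,k!}\Big(\frac{V_{k+1}}{k+1}-kV_k\Big)t^{2k+2}+O(t^{2k+3}).
\]
The remaining terms of $\Phi$ contribute $O(t^{3k})$. This reaches order $t^{2k+2}$ only for $k=2$, where the contribution is $-\frac16\E[d_2^3]\,t^6\int(H_2/2)^3\phi=-\frac16\E[d_2^3]\,t^6$. The claim follows.

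Thus $I(X;Z_\gamma)$ is strictly increasing near zero. For small $\eps$ there is a unique $\gamma_\eps$ with $I(X;Z_{\gamma_\eps})=\eps$, and $g_\eps(X,Y)=J_Y(\gamma_\eps)$. At $\gamma=\gamma_\eps$,
\[
\lambda=\gamma\Big(1+\sum_{j=1}^{n-k}\frac{b_{k+j}}{b_k}\gamma^j+o(\gamma^{n-k})\Big)^{1/k}.
\]
The right side has an $(n-k+1)$-expansion. Inverting it and substituting into $J_Y$ proves \eqref{expansion}. If $n>k$, then $\gamma_\eps=\lambda-\frac{b_{k+1}}{kb_k}\lambda^2+o(\lambda^2)$ and $J_Y(\gamma)=\frac\gamma2-\frac{\gamma^2}4+o(\gamma^2)$. Hence $c_2=-\frac14-\frac{b_{k+1}}{2kb_k}$, as stated. \qed
\end{proof}

\begin{example}
Let $X\sim\N(0,1)$ and $Y=XN'$, so that the private data controls the scale of $Y$. Here $\eta=0$ and \eqref{old} does not apply. Since $d_1=d_3=0$ and $d_2=X^2-1$, Theorem~\ref{main} gives
\[
g_\eps(X,Y)=\sqrt{\eps/2}+\tfrac{11}6\eps+O(\eps^{3/2}).
\]
Every order occurs among absolutely continuous pairs. If $\ell_k$ is the $k$th Legendre polynomial, the density $\frac14(1+\ell_k(x)\ell_k(y))$ on $[-1,1]^2$ has order $k$.
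\end{example}

The next result shows that no weaker assumption on the law of $Y$ would do in Theorem~\ref{main}, even if different coefficients were allowed.

\begin{theorem}\label{converse}
Fix $P_Y$ and $n\ge2$. The map $\eps\mapsto g_\eps(X,Y)$ has an $n$-expansion for every pair $(X,Y)$ of order one with this marginal if and only if $\E[Y^{2n}]<\infty$.
\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{main}. For necessity we use two private variables of order one. For each of them $\gamma_\eps\sim2\eps/V_1$, by the preceding proof with $n=1$.

First take $X=Y+N'$. The SNRs of independent Gaussian observations add, so $I(Y;Z_\gamma|X)=J_Y(1+\gamma)-J_Y(1)$. This function is smooth, has a positive derivative at zero, and equals $g_\eps(X,Y)-\eps$ at $\gamma=\gamma_\eps$. Hence $\gamma_\eps$ has an $n$-expansion. The same is then true of its inverse $I(X;Z_\gamma)$ and, by \eqref{chain}, of $J_Y$.

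Next let $Y'$ be an independent copy of $Y$, and take $X=(\min(Y,Y'),\max(Y,Y'))$. Then $\E[Y|X]=(Y+Y')/2$, so the order is one. Now $\gamma_\eps=J_Y^{-1}(g_\eps(X,Y))$ has an $n$-expansion, and therefore so do $I(X;Z_\gamma)$ and $I(Y;Z_\gamma|X)$.

Given $X$, the variable $Y$ is uniform on two points at distance $2R$, where $R:=|Y-Y'|/2$. For a uniform input on $\{\pm1\}$ at SNR $s$, the output density is $\phi(z)e^{-s/2}\cosh(\sqrt s z)$ and the posterior variance is $\cosh^{-2}(\sqrt s z)$. Moreover, $1/\cosh$ is the characteristic function of a variable $\zeta$ with density $1/(2\cosh(\pi x/2))$. The binary MMSE is thus
\[
e^{-s/2}\,\E[1/\cosh(\sqrt sN)]=\E[e^{-s\Xi}],\qquad\Xi:=(1+\zeta^2)/2 .
\]
The variable $\Xi\ge\frac12$ has all moments. Taking it independent of $R$ and integrating in $s$, we get
\[
I(Y;Z_\gamma|X)=\E\Big[\frac{1-e^{-\gamma R^2\Xi}}{2\Xi}\Big].
\]
Suppose $\E[R^{2n}]=\infty$, and let $\nu\in\{2,\dots,n\}$ be least with $\E[R^{2\nu}]=\infty$. The function $e_\nu(x):=(-1)^\nu\big(e^{-x}-\sum_{j<\nu}(-x)^j/j!\big)$ satisfies $0\le e_\nu(x)\le x^{\nu-1}$ for $x\ge0$, and $e_\nu(x)\sim x^\nu/\nu!$ at zero. Up to sign, $I(Y;Z_\gamma|X)$ differs from a polynomial in $\gamma$ by $\E[e_\nu(\gamma R^2\Xi)/(2\Xi)]$. This remainder is $o(\gamma^{\nu-1})$ by dominated convergence, and its ratio to $\gamma^\nu$ tends to infinity by Fatou's lemma. So it has no $\nu$-expansion, a contradiction. Therefore $\E[(Y-Y')^{2n}]<\infty$, which implies $\E[Y^{2n}]<\infty$. \qed
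\end{proof}

For an individual pair the threshold can be lower. To locate it, we first study $J_Y$. When $\E|Y|^n<\infty$, define
\[
T_n^Y(\gamma):=\sum_{j=1}^n\frac{P_j(\bm)}{j!}\gamma^j,\qquad A_n^Y:=T_n^Y-J_Y ,
\]
and consider the tail condition
\begin{equation}\label{tail}
\Pr(|Y|>t)=o\big(t^{-2n}\log^{n-1}t\big),\qquad t\to\infty .
\end{equation}
Write $L:=\log(1/\gamma)$. For $F$ regularly varying with index $-\alpha<-2$, put
\begin{equation}\label{Lambda}
\Lambda(\gamma):=\frac{\alpha L}{\alpha-2}\,F\Big(\sqrt{\alpha L/\gamma}\Big).
\end{equation}
This function is regularly varying at zero with index $\alpha/2$.

\begin{proposition}\label{channel}
Let $Y$ be centered, with any finite variance.
\begin{itemize}
\item[1.] If $n\ge2$ and $\E|Y|^n<\infty$, then $A_n^Y(\gamma)=o(\gamma^n)$ if and only if \eqref{tail} holds.
\item[2.] If $\Pr(|Y|>t)/F(t)\to\theta\in[0,\infty)$ with $F$ as above, and $n=\lfloor\alpha/2\rfloor$, then $A_n^Y(\gamma)=(\theta+o(1))\Lambda(\gamma)$.
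\end{itemize}
\end{proposition}

In particular, $n$ moments suffice to define $T_n^Y$ but not to make it a valid approximation.\footnote{Proposition 7 of \cite{GWSV} asserts that $n$ finite moments give $n-1$ right derivatives of the MMSE at zero SNR. Part 2 with $\alpha=3$ shows that this fails for $n=2$. We rely on \cite{GWSV} only at positive SNR or when all moments are finite.}

\begin{proof}
For $c>0$ let $t_c:=\sqrt{cL/\gamma}$, so that $\log t_c\sim L/2$, and let
\begin{equation}\label{tau}
\tau_c(\gamma):=\tfrac12\E[(\gamma Y^2-cL)_+]=\gamma\int_{t_c}^\infty t\Pr(|Y|>t)\dd t .
\end{equation}
Let $Y^*$ be finitely supported with the same first $\nu\ge\max(n,2)$ moments as $Y$. By Lemma~\ref{poly}, $A_n^Y=J_{Y^*}-J_Y+O(\gamma^{n+1})$. Lemma~\ref{twosided} in Appendix~\ref{appB} bounds $J_{Y^*}-J_Y$ from both sides in terms of $\tau_c$.

If \eqref{tail} holds with $n\ge2$, then $\E|Y|^{n+1}<\infty$ and $\tau_1=o(\gamma t_1^{2-2n}L^{n-1})=o(\gamma^n)$. Take $\nu=n+1$. The upper bound \eqref{upper} with $\alpha=2n$, $c=1$, and the lower bound \eqref{lower} with $c=2n+1$, give $A_n^Y=o(\gamma^n)$. Conversely, suppose $A_n^Y=o(\gamma^n)$. Then \eqref{lower} with $\nu=n$ and $c=2n+1$ gives $\tau_c=o(\gamma^n)$. Since $\tau_c\ge\frac32cL\Pr(|Y|>2t_c)$, we obtain
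\[
\Pr(|Y|>2t_c)=o(\gamma^n/L)=o(t_c^{-2n}\log^{n-1}t_c).
\]
As $t_c$ ranges over all large numbers, this is \eqref{tail}.

For part 2 take $\nu=n+1$, so that $\nu<\alpha<2\nu$. Karamata's theorem gives $\tau_c=(\theta+o(1))(c/\alpha)^{1-\alpha/2}\Lambda$. Use \eqref{lower} with $c>\alpha$ and \eqref{upper} with $c<\alpha$. All error terms are $o(\Lambda)$, because $\Lambda=\gamma^{\alpha/2+o(1)}$. It remains to let $c\to\alpha$ and $\delta\to0$. \qed
\end{proof}

Now let $Y=X+M$, where $X$ and $M$ are independent and centered and $\eta^2=\var(X)\in(0,1)$. Up to a rescaling of $X$, Theorems 2 and 4 of \cite{AAL} concern this model with $M$ Gaussian and with $X$ Gaussian, respectively. Here $I(X;Z_\gamma)=J_Y(\gamma)-J_M(\gamma)$. The approximation suggested by Theorem~\ref{main} is the polynomial $Q_n$ of degree at most $n$ determined by
\[
Q_n\big(T_n^Y(\gamma)-T_n^M(\gamma)\big)=T_n^Y(\gamma)+O(\gamma^{n+1}).
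\]
It is defined as soon as $\E|Y|^n<\infty$. For instance, $Q_2(\eps)=\eps/\eta^2+(1-\eta^2)\eps^2/\eta^4$ is the polynomial in \eqref{old}.

\begin{theorem}\label{additive}
Let $Y=X+M$ be as above.
\begin{itemize}
\item[1.] Let $n\ge2$ and $\E|Y|^n<\infty$. Condition \eqref{tail} is sufficient for
\[
g_\eps(X,Y)=Q_n(\eps)+o(\eps^n).
\]
If $X$ or $M$ is Gaussian, it is also necessary.
\item[2.] Let $F(t)=\Pr(|Y|>t)$ be regularly varying with index $-\alpha<-2$, and let $\Pr(|M|>t)/F(t)\to\theta\in[0,\infty)$. Then
\[
g_\eps(X,Y)=Q_{\lfloor\alpha/2\rfloor}(\eps)+\frac{1-\eta^2-\theta+o(1)}{\eta^2}\,\Lambda\Big(\frac{2\eps}{\eta^2}\Big).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Evaluate all functions at $\gamma=\gamma_\eps\sim2\eps/\eta^2$. Since $T_n^Y-T_n^M=\eps+A_n^Y-A_n^M$, we have
\[
g_\eps(X,Y)=T_n^Y-A_n^Y=Q_n(\eps+A_n^Y-A_n^M)-A_n^Y+O(\gamma^{n+1}).
\]
The mean value theorem and $Q_n'(0)=\eta^{-2}$ yield
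\begin{equation}\label{transfer}
\eta^2\big(g_\eps(X,Y)-Q_n(\eps)\big)=(1-\eta^2+o(1))A_n^Y-(1+o(1))A_n^M+O(\gamma^{n+1}).
\end{equation}
Part 2 follows by applying Proposition~\ref{channel} to $Y$ and to $M$. So does sufficiency in part 1, because $\Pr(|M|>t)\Pr(|X|\le2)\le\Pr(|Y|>t-2)$ shows that $M$ inherits \eqref{tail}.

For necessity, suppose that the left side of \eqref{transfer} is $o(\gamma^n)$, and note that $\gamma_\eps$ takes all small positive values. By Proposition~\ref{channel} it is enough to show $A_n^Y=o(\gamma^n)$. If $M$ is Gaussian, this is immediate from $A_n^M=O(\gamma^{n+1})$. If $X$ is Gaussian, merging $\sqrt\gamma X$ with $N$ gives
\[
J_Y(\gamma)=\tfrac12\log(1+\eta^2\gamma)+J_M(\gamma'),\qquad\gamma':=\frac\gamma{1+\eta^2\gamma}<\gamma .
\]
The same identity holds when $M$ is replaced by a finitely supported variable with the same first $n$ moments. Subtracting the two identities and using Lemma~\ref{poly}, we find $A_n^Y(\gamma)=A_n^M(\gamma')+O(\gamma^{n+1})$. Then \eqref{transfer} implies, for small $\gamma$,
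\[
|A_n^M(\gamma)|\le(1-\eta^2/2)\,|A_n^M(\gamma')|+o(\gamma^n).
\]
Taking suprema over $(0,\gamma]$ gives $A_n^M=o(\gamma^n)$, and hence $A_n^Y=o(\gamma^n)$. \qed
\end{proof}

\begin{example}\label{heavy}
Let $M$ be Gaussian and $\Pr(|X|>t)\sim bt^{-3}$, as for a scaled Student law with three degrees of freedom. Then $F(t)\sim bt^{-3}$ and $\theta=0$, so
\[
g_\eps(X,Y)=\frac\eps{\eta^2}+\frac{(1-\eta^2)b+o(1)}{\eta^5}\sqrt{\frac{8\eps^3}{3\log(1/\eps)}} .
\]
Both coefficients in \eqref{old} are finite, yet the true second term is much larger than $\eps^2$. If instead $X$ is Gaussian and $M$ has this tail, the factor $1-\eta^2$ becomes $-\eta^2$. The correction then has the opposite sign to the one in \eqref{old}.
\end{example}

\section{Estimation-Theoretic Tradeoff}

The constraint $\rho_m^2(X,Z_\gamma)\le\eps$ protects every function of $X$, including indicators of very rare events. Its behavior is governed by a functional inequality.

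\begin{definition}
We write $U\in\cP$ if there are $\sigma\ge0$ and $C<\infty$ such that $W:=U+\sigma N'$ satisfies the Poincar\'e inequality
\begin{equation}\label{PI}
\var(\psi(W))\le C\,\E[\psi'(W)^2]
\end{equation}
for all $\psi\in C^1(\mathbb R)$ with $\E[\psi(W)^2]<\infty$.
\end{definition}

Inequality \eqref{PI} implies $\E[e^{c|W|}]<\infty$ for some $c>0$ \cite[Sect.~4.4]{BGL}, so $U$ also has an exponential moment. Log-concave laws satisfy \eqref{PI} with $\sigma=0$ \cite{Bob}.

\begin{proposition}\label{outside}
If $Y\notin\cP$, then $\rho_m(Y,Z_\gamma)=\rho_m(Y+N',Z_\gamma)=1$ for all $\gamma>0$. Every sub-Gaussian $Y$ belongs to $\cP$.
\end{proposition}

\begin{proof}
The law of total variance and the Gaussian Poincar\'e inequality, applied conditionally on $Y$, give
\[
\var(\psi(Z_\gamma))\le\E[\psi'(Z_\gamma)^2]+\rho_m^2(Y,Z_\gamma)\var(\psi(Z_\gamma)).
\]
So $\rho_m(Y,Z_\gamma)<1$ for a single $\gamma>0$ implies $Y\in\cP$. For $\gamma\le1$, scaling $Y+N'$ and adding noise produces a copy $Z'$ of $Z_\gamma$ that is conditionally independent of it given $Y$. Since $\cov(\psi(Z'),\psi(Z_\gamma))=\var(\E[\psi(Z_\gamma)|Y])$, data processing gives $\rho_m(Y+N',Z_\gamma)\ge\rho_m^2(Y,Z_\gamma)$. With monotonicity in $\gamma$, this proves the first statement.

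For the second, we bound $\rho_m^2$ by the $\chi^2$-information, whose finiteness for sub-Gaussian inputs is known from \cite{GGNP}. By Jensen's inequality the density $p$ of $Z_\gamma$ is at least $e^{-\gamma/2}\phi$. Hence
\[
\rho_m^2(Y,Z_\gamma)\le\E\int\frac{\phi(z-\sqrt\gamma Y)^2}{p(z)}\dd z-1\le e^{\gamma/2}\E[e^{\gamma Y^2}]-1,
\]
which is below one for small $\gamma$. \qed
\end{proof}

In the next theorem, $Y$ may also contain an independent summand with heavy tails.

\begin{theorem}\label{ensr}
Let $Y=U+M$, where $U$ and $M$ are centered, $U\in\cP$, and $M$ is independent of $(X,U)$; the case $M=0$ is allowed. Suppose that $X$ and $Y$ are dependent. Then $(X,U)$ has a finite order $k$. Let $d_j$ and $V_j$ refer to $(X,U)$, and put $\mu:=(k!\,\eps/V_k)^{1/k}$.
\begin{itemize}
\item[1.] As $\gamma\downarrow0$, we have $\rho_m^2(X,Z_\gamma)\sim V_k\gamma^k/k!$.
\item[2.] We have $\sM_\eps(X,Y)=1-\mu+o(\mu)$ if and only if $\Pr(|Y|>t)=o(t^{-4}\log t)$. If $F(t)=\Pr(|Y|>t)$ is regularly varying with index $-\alpha$ and $2<\alpha<4$, then $1-\sM_\eps(X,Y)\sim\alpha\Lambda(\mu)/\mu$.
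\item[3.] If $M$ has all moments, then $\sM_\eps(X,Y)$ has an $n$-expansion in $\mu$ for every $n$, and
\[
\sM_\eps(X,Y)=1-\mu+\left(\frac{(\E[d_kd_{k+1}])^2}{k(k+1)V_k^2}-\frac{(\E[Y^3])^2}2\right)\mu^2+O(\mu^3).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Having an exponential moment, $U$ is determined in law by its moments. If all $d_j$ vanished, almost every $P_{U|X=x}$ would equal $P_U$, and $X$ would be independent of $Y$. So $k<\infty$.

Let $W=U+\sigma N'$ satisfy \eqref{PI}. Put $S:=W+M$ and $v:=\var(S)=1+\sigma^2$. For small $\gamma$, define $s>0$ by $s^2=\gamma/(1-\sigma^2\gamma)$, and let $Z:=sS+N$. This is a Gaussian observation of $Y$ with SNR $s^2/(1+\sigma^2s^2)=\gamma$. Hence $\rho_m(X,Z_\gamma)$ is the norm of the operator $Kf:=\E[f(X)|Z]$ on the space $L_0^2$ of centered square-integrable functions of $X$. We will approximate $K$ in norm by operators of finite rank.

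Call $\psi$ a test function if it is smooth and it and all its derivatives have at most polynomial growth. For $h\in L^2(P_W)$, inequality \eqref{PI} shows that $\psi'\mapsto\cov(h(W),\psi(W))$ is a well-defined linear functional on a subspace of $L^2(P_W)$, with norm at most $\sqrt C\|h\|$. The Riesz theorem on the closure of that subspace gives a linear operator $\mathcal R$ with $\|\mathcal R\|\le\sqrt C$ and
\[
\E[h(W)\psi(W)]=\E[h(W)]\,\E[\psi(W)]+\E[(\mathcal Rh)(W)\,\psi'(W)].
\]
This is the device used to construct Stein kernels in \cite{CFP} and their higher-order versions in \cite{Fat}. For $f\in L_0^2$, let $h_0(W):=\E[f(X)|W]$ and $h_j:=\mathcal R^jh_0$. The functional $f\mapsto\E[h_j(W)]$ is bounded, so it equals $\langle f,a_j\rangle$ for some $a_j\in L_0^2$. Iteration gives, for every $n$,
\begin{equation}\label{iterate}
\E[f(X)\psi(W)]=\sum_{j<n}\langle f,a_j\rangle\E[\psi^{(j)}(W)]+\E[h_n(W)\psi^{(n)}(W)].
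\end{equation}
By the binomial theorem, $\E[f(X)W^j]=\langle f,d_j\rangle$ for $j\le k+1$. Taking $\psi(w)=w^j$ in \eqref{iterate} for $j=0,\dots,k+1$ in turn, and using $\E[W]=0$, we find
\[
a_0=\dots=a_{k-1}=0,\qquad a_k=\frac{d_k}{k!},\qquad a_{k+1}=\frac{d_{k+1}}{(k+1)!}.
\]

Next take $\psi(w)=\E[u(s(w+M)+N)]$ with $u$ bounded and measurable. Then $\psi^{(j)}(w)=s^j\E[u(s(w+M)+N)H_j(N)]$, and the left side of \eqref{iterate} is $\E[f(X)u(Z)]$. As $u$ is arbitrary,
\begin{equation}\label{operator}
Kf=\sum_{j=k}^{n-1}s^j\langle f,a_j\rangle\hat H_j+s^n\E[h_n(W)H_n(N)|Z],\qquad\hat H_j:=\E[H_j(N)|Z].
\end{equation}
Since $W$ and $N$ are independent, the last term has norm at most $s^n\sqrt{n!\,C^n}\,\|f\|$.

\emph{Part 1.} With $n=k+1$, \eqref{operator} gives $\|K\|=s^k\|a_k\|\,\|\hat H_k\|+O(s^{k+1})$. For bounded continuous $u$, as $s\to0$,
\[
0\le k!-\|\hat H_k\|^2\le\E[(H_k(N)-u(Z))^2]\longrightarrow\E[(H_k(N)-u(N))^2].
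\]
The limit can be made arbitrarily small, so $\|\hat H_k\|^2\to k!$. This proves part 1.

\emph{Part 2.} Let $\gamma_\eps^*:=\sup\{\gamma:\rho_m^2(X,Z_\gamma)\le\eps\}$ and $e(\gamma):=1-\mmse(Y|Z_\gamma)$. The function $e$ is continuous and non-decreasing, so $1-\sM_\eps(X,Y)=e(\gamma_\eps^*)$. By part 1, $\gamma_\eps^*\sim\mu$. Monotonicity then shows that $e(\gamma_\eps^*)\sim\mu$ if and only if $e(\gamma)\sim\gamma$. By \eqref{chain},
\[
\int_0^\gamma e=2A_1^Y(\gamma)=\frac{\gamma^2}2+2A_2^Y(\gamma).
\]
The monotone density theorem shows that $e(\gamma)\sim\gamma$ if and only if $A_2^Y=o(\gamma^2)$, and that $A_1^Y\sim\Lambda$ implies $e(\gamma)\sim\alpha\Lambda(\gamma)/\gamma$. Both assertions now follow from Proposition~\ref{channel}.

\emph{Part 3.} Put $\Gamma_{ij}(s):=\E[\hat H_i\hat H_j]$ and take $n$ large. By \eqref{operator}, $s^{-2k}\|K\|^2$ differs by $O(s^{n-k})$ from the largest eigenvalue of
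\[
\sum_{i,j=k}^{n-1}s^{i+j-2k}\,\Gamma_{ij}(s)\,a_i\otimes a_j ,
\]
a symmetric operator on the fixed finite-dimensional span of $a_k,\dots,a_{n-1}$. By Lemma~\ref{gram} in Appendix~\ref{appC}, this operator has expansions of all orders in $s^2$, beginning with
\[
\frac{d_k\otimes d_k}{k!}+s^2\Big(\frac{d_{k+1}\otimes d_{k+1}}{(k+1)!}-kv\,\frac{d_k\otimes d_k}{k!}\Big)+O(s^4).
\]
At $s=0$ the largest eigenvalue is simple, with unit eigenvector $d_k/\sqrt{V_k}$. A simple eigenvalue is locally an analytic function of the matrix, and its first variation is the quadratic form of the perturbation at the eigenvector. Since $n$ is arbitrary and $s^{2k}=\gamma^k(1-\sigma^2\gamma)^{-k}$, the function $\gamma^{-k}\rho_m^2(X,Z_\gamma)$ has expansions of all orders in $\gamma$, and
\[
\rho_m^2(X,Z_\gamma)=\frac{V_k\gamma^k}{k!}\big(1+(\omega-k)\gamma+O(\gamma^2)\big),\qquad\omega:=\frac{(\E[d_kd_{k+1}])^2}{(k+1)V_k^2}.
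\]
Consequently $\gamma_\eps^*=\mu+(1-\omega/k)\mu^2+\cdots$ has expansions of all orders in $\mu$. By Lemma~\ref{poly}, $e$ has expansions of all orders in $\gamma$, and $e(\gamma)=\gamma-(1-m_3^2/2)\gamma^2+O(\gamma^3)$ by \cite[Eq.~(61)]{GWSV}. Composing the two completes the proof. \qed
\end{proof}

\begin{example}
Let $X$ be Gaussian and $Y=X+M$, as in \cite[Theorem 4]{AAL}. Take $U=X$, so that $k=1$, $\mu=\eps/\eta^2$ and $\E[d_1d_2]=0$. If $M$ has all moments, then
\[
\sM_\eps(X,Y)=1-\frac\eps{\eta^2}-\frac{(\E[M^3])^2}{2\eta^4}\eps^2+O(\eps^3).
\]
If $\Pr(|M|>t)\sim bt^{-3}$, the tradeoff is not even linear in $\eps$:
\[
1-\sM_\eps(X,Y)\sim\frac b\eta\sqrt{\frac{3\eps}{\log(1/\eps)}}.
\]
\end{example}

We can now say exactly when the two formulations of privacy agree.

\begin{corollary}\label{dichotomy}
Fix the law of $Y$.
\begin{itemize}
\item[1.] If $Y\in\cP$, then every dependent pair $(X,Y)$ has a finite order $k$, both tradeoffs have expansions of all orders in $\eps^{1/k}$, and
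\[
\lim_{\eps\downarrow0}\frac{1-\sM_\eps(X,Y)}{2g_{\eps/2}(X,Y)}=1 .
\]
\item[2.] If $Y\notin\cP$, then for $X=Y+N'$ we have $\sM_\eps(X,Y)=1$ for all $\eps<1$, although $g_\eps(X,Y)>0$ for all $\eps>0$.
\end{itemize}
\end{corollary}

\begin{proof}
For part 1, use Theorem~\ref{ensr} with $M=0$ together with Theorem~\ref{main}, which gives $2g_{\eps/2}(X,Y)\sim\mu$. In part 2, Proposition~\ref{outside} shows that only $\gamma=0$ meets the maximal correlation constraint, while $I(X;Z_\gamma)\le\gamma/2$. \qed
\end{proof}

\section{Conclusion}

Near perfect privacy, the utility of a Gaussian filter grows like $\eps^{1/k}$, where $k$ is the index of the first conditional moment of $Y$ that depends on $X$, provided the tails of $Y$ are light enough. We expanded the rate-privacy function to all orders and found the exact moment condition under which the expansion holds for every private variable. For additive models with a Gaussian summand we found the exact tail condition for each pair. For the estimation-theoretic tradeoff, a Poincar\'e inequality after smoothing separates the laws with complete expansions from those for which the filter can be useless.

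Two questions are left open. One is a necessary and sufficient condition for \eqref{expansion} for a single arbitrary pair; already in \eqref{transfer} the two tail terms can cancel. The other is the growth of $g_\eps(X,Y)$ for dependent pairs all of whose conditional moments are constant, which can occur only when $P_Y$ is not determined by its moments.

\appendix
\section{Derivatives of Mutual Information at Zero SNR}\label{appA}

We prove Lemma~\ref{poly}. Let $\xi_\gamma:=\gamma Y+B_\gamma$, where $B$ is a Brownian motion independent of $Y$. For each $\gamma$, the pair $(Y,\xi_\gamma)$ has the law of $(Y,\sqrt\gamma Z_\gamma)$. For $i\le2n$, Bayes' rule gives
\[
\pi_i(\gamma):=\E[Y^i|\xi_u,\,u\le\gamma]=F_i(\gamma,\xi_\gamma),\qquad F_i(\gamma,z):=\frac{\E[Y^ie^{zY-\gamma Y^2/2}]}{\E[e^{zY-\gamma Y^2/2}]}.
\]
For $\gamma>0$ the function $F_i$ is smooth and $\partial_zF_i=F_{i+1}-F_iF_1$. So the $\pi_i$ are continuous martingales on $(0,\infty)$, with covariations $\partial_zF_i\,\partial_zF_l\dd\gamma$. By It\^o's formula, for a polynomial $P$ the process $P(\pi)-\int\mathcal LP(\pi)\dd\gamma$ is a local martingale, where
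\[
\mathcal LP:=\frac12\sum_{i,l}(m_{i+1}-m_im_1)(m_{l+1}-m_lm_1)\frac{\partial^2P}{\partial m_i\partial m_l}.
\]
The operator $\mathcal L$ raises the weight by two and the largest index by at most one. Also $\pi_i(\gamma)\to m_i$ in probability as $\gamma\downarrow0$. This follows by dominated convergence in $F_i(\gamma,\sqrt\gamma Z_\gamma)$, since $e^{\sqrt\gamma zy-\gamma y^2/2}\le e^{z^2/2}$.

If $P$ is homogeneous of weight $2j\le2n$, Jensen's inequality gives $|P(\pi)|\le C\pi_{2j}$. The values of the closed martingale $\pi_{2j}$ at stopping times are uniformly integrable. It follows that $\E[P(\pi(\gamma))]$ is continuous on $[0,\infty)$ and bounded by $C\E[Y^{2j}]$. For $j<n$, the same bound for $P$ and $\mathcal LP$ allows us to remove the localization, so the derivative of this function is $\E[\mathcal LP(\pi(\gamma))]$. By \eqref{chain}, $J_Y'=\E[P_1(\pi)]$ with $P_1=\frac12(m_2-m_1^2)$. The lemma follows with $P_{j+1}:=\mathcal LP_j$, on noting that $\mathcal LP_1=-\frac12(m_2-m_1^2)^2$ involves only $m_1$ and $m_2$. \qed

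\section{Completion of the Proof of Proposition~\ref{channel}}\label{appB}

The next lemma attributes the error of the Taylor approximation to those values of $Y$ that are large enough to be detected through the noise. A similar logarithmic scale appears in the entropic central limit theorem \cite{BCG}. The Hermite bound on the $\chi^2$-distance in the proof is a standard moment-matching argument; see, e.g., \cite{WY}.

\begin{lemma}\label{twosided}
Let $Y$ be centered with $\E|Y|^\nu<\infty$ for an integer $\nu\ge2$, and let $Y^*$ be finitely supported with the same first $\nu$ moments. Let $0<\delta<1$ and $c>0$, and define $\tau_c$ by \eqref{tau}. As $\gamma\downarrow0$,
\begin{equation}\label{lower}
J_{Y^*}(\gamma)-J_Y(\gamma)\ge(1-\delta)\tau_c(\gamma)-O(\gamma^{c/2})-o(\gamma^\nu).
\end{equation}
If moreover $\Pr(|Y|>t)\le t^{-\alpha+o(1)}$ with $c<\alpha<2\nu$, then for some $\kappa>0$,
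\begin{equation}\label{upper}
J_{Y^*}(\gamma)-J_Y(\gamma)\le(1+\delta)\tau_c(\gamma)+O(\gamma^{\alpha/2+\kappa}).
\end{equation}
\end{lemma}

\begin{proof}
Let $p$ and $p^*$ be the output densities for the inputs $Y$ and $Y^*$. Write $p^*=\phi e^\ell$, where $\ell(z):=\log\E[\exp(\sqrt\gamma zY^*-\gamma (Y^*)^2/2)]$. The two outputs have the same second moment, so the difference of their entropies is
\[
J_{Y^*}-J_Y=D(p\|p^*)+\E[\Psi(Y)]-\E[\Psi(Y^*)],\qquad\Psi(y):=\E[\ell(\sqrt\gamma y+N)].
\]
For $j\ge1$, $\ell^{(j)}(z)$ is $\gamma^{j/2}$ times the $j$th cumulant of a law on the support of $Y^*$. Hence $\sup|\Psi^{(j)}|=O(\gamma^j)$. So $\Psi$ differs from its Taylor polynomial of degree $\nu$ at zero by at most $C\gamma^\nu|y|^\nu\min(1,\gamma|y|)$. Moment matching and dominated convergence give
\[
J_{Y^*}-J_Y=D(p\|p^*)+o(\gamma^\nu).
\]
For small $\gamma$, Jensen's inequality and the bound $\sqrt\gamma zy\le(\gamma z^2+y^2)/2$ show that
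\begin{equation}\label{pstar}
\tfrac12\phi(z)\le p^*(z)\le Ce^{-(1-\gamma)z^2/2}.
\end{equation}

For the lower bound, let $\psi(z):=\frac{1-\delta}2(z^2-cL)_+$. The Donsker--Varadhan inequality and $\log x\le x-1$ give $D(p\|p^*)\ge\int\psi p-\int(e^\psi-1)p^*$. Since $\psi$ is convex, $\int\psi p\ge\E[\psi(\sqrt\gamma Y)]=(1-\delta)\tau_c$. By \eqref{pstar},
\[
\int(e^\psi-1)p^*\le C\gamma^{(1-\gamma)c/2}\int_{z^2>cL}e^{-(\delta-\gamma)(z^2-cL)/2}\dd z=O(\gamma^{c/2}),
\]
where we used $z^2-cL\ge(|z|-\sqrt{cL})^2$ on the domain of integration. This proves \eqref{lower}.

For the upper bound, let $\mathcal B:=\{\gamma Y^2>1\}$ and $q:=\Pr(\mathcal B)\le\gamma^{\alpha/2-o(1)}$. Split $p=p_0+p_1$ with $p_1(z):=\E[\phi(z-\sqrt\gamma Y)1_{\mathcal B}]$. Put $u:=p_0/p^*-1$ and $w:=p_1/p^*$, so that $D(p\|p^*)=\int\Phi(u+w)p^*$ with $\Phi$ as in the proof of Theorem~\ref{main}. Convexity of $\Phi$ and $\Phi(u)\le u^2$ give
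\begin{equation}\label{split}
\Phi(u+w)\le u^2+w\log(1+u+w)\le3u^2+w\log(1+2w),
\end{equation}
where the last step treats the cases $w\le u$ and $w>u$ separately. By \eqref{pstar} and \eqref{hermite},
\[
\int u^2p^*\le2\int\frac{(p_0-p^*)^2}\phi=2\sum_{j\ge0}\frac{\beta_j^2}{j!},\qquad\beta_j:=\gamma^{j/2}\big(\E[Y^j1_{\mathcal B^c}]-\E[(Y^*)^j]\big).
\]
For $j\le\nu$ we have $|\beta_j|=\gamma^{j/2}|\E[Y^j1_{\mathcal B}]|\le\gamma^{\nu/2}\E|Y|^\nu$. For $j>\nu$ we have $|\beta_j|\le\gamma^{\nu/2}(\E|Y|^\nu+\E|Y^*|^\nu)$, once $\gamma$ is so small that $\sqrt\gamma|Y^*|\le1$. Thus $\int u^2p^*=O(\gamma^\nu)$.

It remains to integrate the last term of \eqref{split}. Decreasing $\delta$ if necessary, choose $c'$ with $(1+\delta)c<c'<\alpha$, and put $c'':=c'-(1+\delta)c>0$. By \eqref{pstar}, $2w(z)\le4q\gamma^{-c'/2}e^{(z^2-c'L)/2}$. Since $\log(1+ae^x)\le a+x_+$ for $a\ge0$,
\[
\int w\log(1+2w)p^*=\E[\log(1+2w(Z_\gamma))1_{\mathcal B}]\le4q^2\gamma^{-c'/2}+\tfrac12\E[(Z_\gamma^2-c'L)_+1_{\mathcal B}].
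\]
Now $Z_\gamma^2\le(1+\delta)\gamma Y^2+(1+1/\delta)N^2$, and $N$ is independent of $\mathcal B$. The right side is therefore at most
\[
(1+\delta)\tau_c+q\Big(4q\gamma^{-c'/2}+\tfrac12\E\big[((1+1/\delta)N^2-c''L)_+\big]\Big).
\]
Both terms in the large parentheses are bounded by a positive power of $\gamma$. As $\nu>\alpha/2$, this proves \eqref{upper}. \qed
\end{proof}

\section{Completion of the Proof of Theorem~\ref{ensr}}\label{appC}

\begin{lemma}\label{gram}
Let $S$ be centered and independent of $N$, with variance $v$ and all moments finite. Let $Z=sS+N$, $\hat H_j=\E[H_j(N)|Z]$ and $\Gamma_{ij}(s)=\E[\hat H_i\hat H_j]$. Then $\Gamma_{ij}$ has expansions of all orders in $s$, which contain only powers with the parity of $i+j$. Moreover, $\Gamma_{ij}(s)=O(s^2)$ for $i\ne j$, and $\Gamma_{jj}(s)=j!\,(1-jvs^2)+O(s^4)$.
\end{lemma}

\begin{proof}
Let $p_j(z):=\E[(H_j\phi)(z-sS)]$. Then $\hat H_j=p_j(Z)/p_0(Z)$ and $\Gamma_{ij}=\int p_ip_j/p_0$. Consider the formal power series in $s$
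\[
r_j(s,z):=\sum_{l\ge0}\frac{s^l\E[S^l]}{l!}H_{j+l}(z)=H_j(z)+\frac{vs^2}2H_{j+2}(z)+\cdots .
\]
Fix an integer $\nu\ge1$. All derivatives of $\phi$ are bounded, so Taylor's theorem shows that $p_j$ equals $\phi$ times the truncation of $r_j$ below degree $\nu$, up to an error $O(s^\nu)$ that is uniform in $z$.

On $\Omega:=\{z:z^2\le\nu\log(1/s)\}$ we have $\phi\ge s^{\nu/2}/\sqrt{2\pi}$, and any fixed polynomial in $z$ is bounded by a power of $\log(1/s)$. Hence, uniformly on $\Omega$, we have $p_0/\phi\to1$ and
\[
p_ip_j/p_0=\phi\,\big(\Pi+O(s^{\nu/3})\big),
\]
where the polynomial $\Pi(s,z)$ is the truncation of $r_ir_j/r_0$ below degree $\nu$ in $s$. Outside $\Omega$, the Gaussian tail bound gives $\int_{\Omega^c}|\Pi|\phi=O(s^{\nu/3})$, and
\[
\Pr(Z\notin\Omega)\le\Pr(s|S|>1)+\Pr\big(|N|>\sqrt{\nu\log(1/s)}-1\big)=O(s^{\nu/3}).
\]
Since $\E[\hat H_j^4]\le\E[H_j(N)^4]$, H\"older's inequality gives $\int_{\Omega^c}|p_ip_j|/p_0=O(s^{\nu/6})$. Thus $\Gamma_{ij}=\int\Pi\phi+O(s^{\nu/6})$.

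As $\nu$ is arbitrary, $\Gamma_{ij}$ has the expansion obtained by integrating $r_ir_j/r_0$ against $\phi$ term by term. The parity statement follows from $r_j(-s,-z)=(-1)^jr_j(s,z)$. Finally,
\[
\frac{r_ir_j}{r_0}=H_iH_j+\frac{vs^2}2\big(H_{i+2}H_j+H_iH_{j+2}-H_iH_jH_2\big)+\cdots,
\]
and \eqref{hermite} gives the remaining assertions. \qed
\end{proof}

\end{document}
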